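\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Phantom backgrounds in epidemic changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epidemic changepoint detectors describe a series as a background level interrupted by segments. Juodakis and Marsland proposed to learn an unknown level during detection, by averaging the points currently labelled as background. We ask where this estimate goes once it has been displaced, for example by a nuisance change at the start of the recording.

For Gaussian noise we prove that the estimate always converges, and that every local minimum of a limiting profile cost is a possible limit. When the penalty is large and segments may be long, this profile has false minima near $\theta_0\pm1.82\sigma$, where $\theta_0$ is the true level and $\sigma$ the standard deviation. The constant maximises $w\nu(w)$, with $\nu$ Siegmund's overshoot function, and does not depend on the tuning parameters. These phantom backgrounds are created by the noise alone. After a long initial nuisance segment, even one of small amplitude, the estimate does not recover: clean data carry it out to the phantom. In particular, the almost sure convergence to $\theta_0$ claimed for the algorithm does not hold.
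\end{abstract}

\section{Introduction}

Since the work of \citet{Page}, changes in a series have been detected by searching for intervals with a large likelihood ratio. In the epidemic form of the problem \citep{LK}, the series leaves a background level and later returns to it. If that level is known, any number of such episodes can be fitted by minimising a penalised cost with dynamic programming \citep{Jackson,CAPA}.

An unknown level has been handled in three ways. \citet{CAPA} substitute a robust estimate. \citet{ZY} apply gradient descent to a profile cost; they prove that their profile is piecewise smooth, and rely on a suitable starting point. \citet{JM} update the level inside the dynamic program, from the points it has so far assigned to the background. This one-pass estimator is the inner loop of their detector for signals under nuisance changes, where it is restarted from many positions, including positions where the series is away from its background.

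Our goal is to find out what the estimator does after such a bad start. One might expect it to drift back to the truth, or else to reject the new data and stay where it is. We show that it can do a third thing. There are two further attracting levels, at a universal distance from the truth, and small errors grow until they reach one of them. We call these levels \emph{phantom backgrounds}. To our knowledge they have not been described before, and the only previous convergence result for the estimator \citep[Theorem 1]{JM} asserts that the truth is the only limit.

Estimators trained on their own decisions are known to misbehave in other models. Decision-directed equalisers have false local minima \citep{Mazo}, and Viterbi training of hidden Markov models is biased \citep{LKo}. In our setting the true level remains a fixed point, and the false ones are located by an extreme value constant.

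Section 2 defines the cost and the estimator. Section 3 proves convergence and locates the phantoms, and Section 4 treats a series that opens with a nuisance change. The proofs are in the appendices.

\section{Background}

We consider Gaussian data with known variance, rescaled so that $\theta_0=0$ and $\sigma=1$. Fix a penalty $\beta>0$ and a maximum length $l\in\{1,2,\dots,\infty\}$. A segmentation of $\{1,\dots,n\}$ consists of disjoint intervals $I_1<\dots<I_k$ of length at most $l$, called segments. The remaining points form the background $B$. It is a union of \emph{runs} $J_0,\dots,J_k$, which may be empty. With $C(I)=\frac12\sum_{t\in I}(x_t-\bar x_I)^2$, the profile cost at level $w$ is
\begin{equation}\label{eq:F}
F_n(w)=\min\Big\{\tfrac12\sum_{t\in B}(x_t-w)^2+\sum_{i=1}^k C(I_i)+\beta k\Big\},
\end{equation}
where the minimum is over segmentations.

Algorithm 1 of \citet{JM} starts from $F(0)=0$, $B(0)=\{0\}$ and $w_0=x_0$. At time $t$ it computes
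\[
F_B=F(t-1)+\tfrac12(x_t-w_{t-1})^2,\qquad
F_S=\min_{1\le i\le\min(l,t)}F(t-i)+C((t-i,t])+\beta,
\]
and sets $F(t)=\min(F_B,F_S)$. If $F_B<F_S$, the point $t$ is \emph{accepted} and $B(t)=B(t-1)\cup\{t\}$. Otherwise $B(t)=B(t-i)$ for the smallest minimising $i$, so earlier acceptances can be undone. The estimate $w_t$ is the mean of the data over $B(t)$. The printed pseudocode recomputes this mean only after an acceptance; Appendix \ref{app:literal} shows that our counterexample also holds under that convention.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and define
\begin{equation}\label{eq:nu}
\nu(w)=\frac2{w^2}\exp\Big\{-2\sum_{j\ge1}\frac1j\Phi\big(-\tfrac12w\sqrt j\big)\Big\},\qquad \kappa(w)=\tfrac12w^2\nu(w)^2\qquad(w>0).
\end{equation}
Here $\nu$ is the overshoot function of \citet{Siegmund}, and $\kappa$ is the Gaussian case of the constant that governs the best-scoring interval of a random walk \citep{Iglehart,KD}. We show in Appendix \ref{app:end} that $\kappa$ has a unique maximiser $w^*$, which is the unique positive root of
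\begin{equation}\label{eq:wstar}
w\sum_{j\ge1}j^{-1/2}e^{-jw^2/8}=\sqrt{2\pi}.
\end{equation}
Numerically, $w^*\approx1.821$.

\section{Limits of the background estimate}

\subsection{Convergence}

The first result holds for all tuning parameters.

\begin{theorem}\label{thm:conv}
Let $x_0,x_1,\dots$ be independent $\mathcal N(0,1)$, and fix $\beta>0$ and $1\le l\le\infty$.
\begin{enumerate}
\item For each $w$, $F_n(w)/n\to f(w)$ almost surely. The function $f$ is non-random, even and real analytic, and has finitely many critical points.
\item Almost surely $|B(t)|\to\infty$ and $w_t$ converges to a critical point $w_\infty$ of $f$.
\item $P(w_\infty=\theta)>0$ for every local minimiser $\theta$ of $f$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:conv}. No optimal segment contains two neighbouring observations that differ greatly, so the data split into independent blocks on which the algorithm acts as a stochastic approximation scheme. The same splitting shows that $|B|/n$, for the minimiser in \eqref{eq:F}, has a non-random limit $\rho(w)$.

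\subsection{Phantom backgrounds}

Our main result gives the shape of $f$. Write $\Lambda=\min(l,e^\beta)$.

\begin{theorem}\label{thm:phantom}
For each $\eps\in(0,1/3)$ there are $\beta_0,\gamma,C>0$ such that, whenever $\beta\ge\beta_0$ and $\beta^3\le l\le\infty$,
\[
f'<0\ \text{ on }[\eps,\,w^*-\Lambda^{-\gamma}],\qquad f'>0\ \text{ on }[w^*+\Lambda^{-\gamma},\,1/\eps].
\]
In particular, $f$ has local minimisers within $\Lambda^{-\gamma}$ of $w^*$ and of $-w^*$. Moreover, $\rho(w)\le(\log\Lambda)^C/\Lambda$ on $[\eps,1/\eps]$.
\end{theorem}

The proof is in Appendix \ref{app:phantom}, and its idea is as follows. At a wrong level $w$, the optimal segmentation covers almost all of the data by long segments. Where two segments meet, a run can be inserted without penalty, and the optimiser picks a stretch of noise that resembles $\mathcal N(w,1)$. Stretches with log-likelihood ratio above $y$ occur at rate about $\kappa(w)e^{-y}$. The exponent does not involve $w$, so the level acts only as a discount of $\log\kappa(w)$ on each penalty. The best wrong level is the one that maximises $\kappa$. We make this precise by coupling the noise at two levels, which avoids having to evaluate $f$.

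\begin{cor}\label{cor:counter}
Let the data be standard Gaussian noise plus finitely many segments of finite length, possibly none. Under the conditions of Theorem \ref{thm:phantom}, with positive probability $w_t$ converges to a point within $\Lambda^{-\gamma}$ of $w^*$.
\end{cor}

\begin{proof}
The law of the data is equivalent to that of pure noise. Apply Theorems \ref{thm:conv} and \ref{thm:phantom}.
\end{proof}

Thus the conclusion $w_t\to\theta_0$ of \citet[Theorem 1]{JM} fails, for arbitrarily large penalties. Their argument uses the condition of \citet{Bottou} that the mean update always points towards $\theta_0$. For $l=1$ this follows from their Lemma 1. For long segments the mean update over a block is asymptotically a positive multiple of $-f'$, and so points \emph{away} from $\theta_0$ on almost all of $(0,w^*)$.

The false minima are also present in a finite sample, where they concern any local search over the level.

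\begin{cor}\label{cor:finite}
Let $x_1,\dots,x_n$ be independent $\mathcal N(0,1)$, and let $\beta,l$ depend on $n$ so that $\beta\to\infty$, $l\ge\beta^3$ and $\Lambda\le\sqrt n$. For every $\eps>0$, with probability tending to one, $F_n$ has local minimisers within $\eps$ of $w^*$ and of $-w^*$.
\end{cor}

This is proved in Appendix \ref{app:end}. It covers the penalty $\beta=3(\log n)^{1.1}$ used by \citet{JM}, with any $l$ between $\beta^3$ and $\sqrt n$.

\section{Estimation after a nuisance change}

\subsection{A correct start}

If the series starts at the true level and $l$ is not too large, a phantom is a rare outcome.

\begin{prop}\label{prop:good}
There are absolute constants $c,C>0$ such that, for independent $\mathcal N(0,1)$ data and $l\le e^{\beta/100}$,
\[P(|w_\infty|\le e^{-\beta/100})\ge1-Ce^{-c\beta}.\]
\end{prop}

\subsection{An initial nuisance segment}

One nuisance segment at the start of the series makes failure the typical outcome.

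\begin{theorem}\label{thm:nuis}
Fix $a\ne0$ and $\eps>0$. Let the $x_t$ be independent, with law $\mathcal N(a,1)$ for $t\le m$ and $\mathcal N(0,1)$ for $t>m$. Then $w_t$ has an almost sure limit $w_\infty$. For all $\beta\ge\beta_0(a,\eps)$:
\begin{enumerate}
\item If $\beta^3\le l\le\infty$ and $|a|\neq w^*$, then $P(|w_\infty|>w^*-\eps)\to1$ as $m\to\infty$.
\item If $\beta^3\le l\le e^{\beta/100}$, then, with the constants of Proposition \ref{prop:good},
\[\liminf_{m\to\infty}P\big(|w_\infty-\sgn(a)\,w^*|<\eps\big)\ge1-Ce^{-c\beta}.\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:nuis}. As an example of the second case, a long initial shift of $0.1\sigma$ followed by an unlimited supply of clean data leaves a final error of about $1.82\sigma$.

\section{Discussion}

We have described the possible limits of the one-pass background estimator and identified two that depend only on the noise. Raising the penalty does not remove them as long as $l\ge\beta^3$. The bound on $\rho$ does suggest a diagnostic: at a phantom, almost the whole series is reported as signal. The mean of the few remaining points gives no warning, since it agrees with the estimated level.

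The location result is asymptotic. We have not computed $\beta_0$ or run simulations, so we make no claim about particular small penalties, and we do not expect the condition $l\ge\beta^3$ to be sharp. Theorem \ref{thm:phantom} also leaves open the critical points very close to the truth and very far from it. For other exponential families the same reasoning suggests phantoms at the local maxima of the corresponding constant $\kappa$, but our coupling is specific to Gaussian noise.

\appendix

\section{Proof of Theorem \ref{thm:conv} (Convergence)}\label{app:conv}

In this appendix constants may depend on $\beta$ and $l$. Put $r=\sqrt{2\beta}$ and $A=\sqrt{3\beta}$. The cuts below play the role of the barriers of \citet{LKo}. The crossing argument in Appendix \ref{app:chain} is the usual one for urn processes \citep{HLS}.

\subsection{Blocks}

Given the values $w_0,w_1,\dots$, the algorithm computes a minimiser of \eqref{eq:F} in which a background point $t$ costs $\frac12(x_t-w_{t-1})^2$. Comparison with a one-point segment shows that an accepted point satisfies $|x_t-w_{t-1}|<r$.

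Call $t$ a \emph{cut} if $|x_{t+1}-x_t|>2A$. If a segment contains $t$ and $t+1$, splitting both off as one-point segments adds at most $3\beta$ and saves at least $(x_{t+1}-x_t)^2/4>3\beta$. So no optimal segment crosses a cut, whatever the background costs are, and $B(t')\cap[0,t]=B(t)$ for all $t'\ge t$. By induction, the $i$th point accepted after a cut $t$ lies within $ir$ of $w_t$. Hence
\begin{equation}\label{eq:step}
|w_{t'}-w_t|\le r(t'-t)^2/|B(t)|\qquad(t'\ge t).
\end{equation}

Label an observation \emph{low} if it is below $-A$, \emph{high} if it is above $A$, and \emph{middle} otherwise. Let $\tau_0<\tau_1<\dots$ be the times $t\ge1$ with $x_t$ low and $x_{t+1}$ high. These are cuts. The data on the \emph{blocks} $(\tau_j,\tau_{j+1}]$ are independent and identically distributed, and independent of the data up to $\tau_0$. The length $L$ of a block has an exponential tail. Therefore $(N_j,v_j)=(|B(\tau_j)|,w_{\tau_j})$ is a Markov chain.

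Let $F^\circ(w)\in[0,\beta L]$ be the profile cost of one block. It is $rL$-Lipschitz, because optimal background points lie within $r$ of $w$. Distinct segmentations have distinct polynomials in the data as costs, so for fixed $w$ the optimal background $B^\circ$ is almost surely unique. The renewal--reward theorem and dominated convergence give the existence of $f$ and $\rho$, with
\begin{equation}\label{eq:fprime}
f(w)=\frac{\E F^\circ(w)}{\E L},\qquad f'(w)=-\frac{\E\sum_{t\in B^\circ}(x_t-w)}{\E L},\qquad\rho(w)=\frac{\E|B^\circ|}{\E L}.
\end{equation}
Using at level $v$ the segmentation that is optimal at $w$, we obtain
\begin{equation}\label{eq:semi}
f(v)\le f(w)+(v-w)f'(w)+\tfrac12\rho(w)(v-w)^2.
\end{equation}

By symmetry $f$ is even. Let $E_m$ be the event that $0$ and $m$ are consecutive cuts. By the ergodic theorem, $f(w)=\sum_m\E[F_m(w);E_m]$. The event $E_m$ depends only on differences of observations, and $F_m(w)\le\beta m$ depends only on $y=x-w$. So the $m$th term is $\int\Psi_m(y)\prod_{t=0}^{m+1}\phi(y_t+w)\,dy$ with $\Psi_m$ bounded and free of $w$. This is an entire function of $w$, of modulus at most $\beta mP(E_m)e^{(m+2)(\operatorname{Im}w)^2/2}$. Since $P(E_m)$ decays exponentially, $f$ is analytic in a strip around the real line.

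\begin{lemma}\label{le:drift}
Run one block from the state $(N,v)$. Let $(N',v+\Delta)$ be the next state, and let $R$ be the largest value of $|w_t-v|$ during the block.
\begin{enumerate}
\item[(a)] $\E R^2\le CN^{-2}P(N'>N)$ for all $N,v$. For $v$ in a compact set, $P(N'>N)$ is bounded away from zero.
\item[(b)] There is $A_0$ such that $\sup_N(N+1)\sgn(v)\E\Delta<0$ whenever $|v|\ge A_0$.
\item[(c)] $N\E\Delta\to-f'(v)\,\E L$ as $N\to\infty$, locally uniformly in $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a block of three points: a very large one, one within $r$ of $v$, and a very negative one. The second is flanked by cuts, so it is accepted and retained. Together with \eqref{eq:step}, this proves (a) on compact sets.

Now let $v$ be large and positive; the negative case is symmetric. Condition on the labels of the block, at least one of which is high. Put $\alpha=P(|x-v|<r\mid x>A)$ and $\alpha'=P(x>v/2\mid x>A)$. Nothing is accepted unless some point lies within $r$ of $v$, so $\E R^2\le\alpha r^2\E L^5/N^2$. If one point $x$ lies within $r$ of $v$ and all others are below $v/2$, then only $x$ is accepted, it is retained, and $(N+1)\Delta=x-v$. As $v\to\infty$, the conditional mean of $x-v$ tends to $-r$ and $\alpha'\to0$. For large $v$, therefore, $P(N'>N)\ge\alpha\E(1-\alpha')^L\ge\alpha/2$ and
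\[
(N+1)\E\Delta\le-\tfrac14r\alpha+2r\alpha\alpha'\E L^4<0.
\]
This completes (a) and (b).

For (c), let $N\to\infty$ and $v\to w$. By \eqref{eq:step}, all levels used in a given block tend to $w$, so the retained set is eventually the unique optimal background at $w$. Since $N|\Delta|\le rL^2$, dominated convergence and \eqref{eq:fprime} give $N\E\Delta\to-f'(w)\E L$.
\end{proof}

By (b) and (c), $f'(v)\ne0$ for $|v|\ge A_0$. With analyticity, this proves part 1 of the theorem.

\subsection{Convergence of the chain}\label{app:chain}

Start the chain from any state. Each value of $N$ is left at most once, so (a) gives
\begin{equation}\label{eq:sq}
\E\sum_jR_j^2\le C\sum_{N\ge N_0}N^{-2}\le C'/N_0.
\end{equation}
Write $v_j=v_0+Q_j+\sum_{i<j}d_i$, where $d_i=\E(\Delta_i\mid N_i,v_i)$. By \eqref{eq:sq}, almost surely $R_j\to0$ and the martingale $Q_j$ converges, and $\E\sup_jQ_j^2\le C/N_0$. By (b),
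\[|v_j|\le\max(|v_0|,A_0)+\sup_iR_i+2\sup_i|Q_i|<\infty.\]
Then (a) and the conditional Borel--Cantelli lemma give $N_j\to\infty$.

Take a compact interval on which $f'\neq0$. By (c), for large $j$ the drift $d_j$ has a fixed sign whenever $v_j$ is in this interval. As $Q_j$ converges and $R_j\to0$, the interval is crossed only finitely often against that sign. There are finitely many critical points, so $v_j$ converges. If $f'$ did not vanish at the limit, then $\sum d_j$ would diverge, because $N_j=O(j)$. Since $R_j\to0$, the full sequence $w_t$ has the same limit. This proves part 2.

\begin{lemma}\label{le:barrier}
If $f'(b)<0$, then $P(w_\infty\le b)\le C_b/N$ from every initial state $(N,v)$ with $v\ge b$. The mirror statement holds if $f'(b)>0$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $f'<0$ on $[b-2\eta,b]$. For large $N$ the drift is positive on this interval. With probability $1-O(1/N)$, all $R_j<\eta$ and all $|Q_j|<\eta/2$. On this event, each excursion below $b$ begins above $b-\eta$ and then loses less than $\eta$. The limit is thus a critical point not below $b-2\eta$, and so exceeds $b$.
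\end{proof}

For part 3, choose $b<\theta<b'$ with $f'(b)<0<f'(b')$ and no other critical point between. With positive probability, $x_0,\dots,x_{N-1}$ are so close to $\theta$ that all are accepted and their mean $v$ lies in $(b,b')$, while $x_N$ is very negative and $x_{N+1}$ is high. The chain then starts afresh from $(N,v)$. Take $N$ large and apply Lemma \ref{le:barrier} at $b$ and $b'$. \qed

\subsection{When the mean is recomputed only after an acceptance}\label{app:literal}

Suppose that $w_t=w_{t-1}$ whenever $t$ is not accepted. We show that $w_t\to\theta$ still has positive probability, so that Corollary \ref{cor:counter} is unchanged. Let $v_j$ be the mean over $B(\tau_j)$ and put $u_j=w_{\tau_j}$. The triple $(N_j,v_j,u_j)$ is a Markov chain.

If $|u-v|\le1$, the $i$th accepted point of a block lies within $ir+1$ of $v$. Every mean computed in the block is then within $R=(r+1)L^2/N$ of $v$. The block either leaves the state unchanged or ends with $|u-v|\le2R$. For $v$ in a compact set, the same proofs give (a) with this $R$, and (c) in the limit $N\to\infty$, $u-v\to0$.

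Start from the state constructed above, in which $u=v$. Stop when $v$ leaves $[b-2\eta,b'+2\eta]$, or when $|u-v|$ exceeds a constant chosen so small that the drift keeps its sign on the two end intervals. The bound \eqref{eq:sq} holds up to this time. The proof of Lemma \ref{le:barrier} therefore shows that, with probability $1-O(1/N)$, the chain is never stopped. On that event $N_j\to\infty$ and $R_j\to0$, hence $u_j-v_j\to0$, and the crossing argument gives $w_t\to\theta$.

\section{Proof of Theorem \ref{thm:phantom} (Phantom backgrounds)}\label{app:phantom}

Throughout, levels lie in $K=[\eps/2,2/\eps]$ and $\beta$ is large. Positive constants $c,C$ depend only on $\eps$ and may change from line to line. Put $\lambda=\log\Lambda$, so that $\lambda\le\beta\le\Lambda^{1/3}$, and write $X\lesssim Y$ for $X\le\lambda^CY$. For intervals $I,J$ define
\[
Z_I=|I|^{-1/2}\sum_{t\in I}x_t,\qquad q(I)=\tfrac12Z_I^2,\qquad\xi(J)=\sum_{t\in J}(wx_t-\tfrac12w^2).
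\]
We work with the \emph{gain}
\[
G_n(w,l)=\tfrac12\sum_{t=1}^nx_t^2-F_n(w)=\max\Big\{\sum_i\xi(J_i)+\sum_iq(I_i)-\beta k\Big\}
\]
and its rate $g(w,l)=\frac12-f(w)$. Segmentations can be concatenated, and splitting a segment does not decrease $\sum q$. So the gain of two adjacent stretches exceeds the sum of their separate gains by an amount in $[0,\beta]$. In particular,
\begin{equation}\label{eq:add}
\E G_n\le ng\le\E G_n+\beta.
\end{equation}

\subsection{Preliminary bounds}

\begin{lemma}\label{le:count}
Let $n\ge\Lambda$ and $l'\ge l$. The optimal segmentation with length limit $l'$ satisfies
\[\|k\|_2+\big\||B|\big\|_2+\|G_n(w,l')+\beta n/l'\|_2\lesssim n/\Lambda+\beta.\]
Consequently $\rho(w)\lesssim1/\Lambda$.
\end{lemma}

\begin{proof}
Let $U$ be the maximum of $\sum\xi(J_i)+\sum q(I_i)+\frac{w^2}{4\lambda}|B|-(\lambda-1)k$ over all segmentations, with no length limit. For $\vartheta=1-1/\lambda$,
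\[
\E e^{\vartheta q(I)}=\sqrt\lambda,\qquad\E e^{\vartheta\{\xi(J)+w^2|J|/(4\lambda)\}}=e^{-\vartheta w^2|J|/(4\lambda)}.
\]
The second quantity sums over $|J|\ge0$ to at most $C\lambda$. A segmentation is determined by the starting points of its segments and the lengths of $J_1,\dots,J_k$. Bounding the maximum by a sum gives
\[\E e^{\vartheta U}\le\sum_k\binom nk(C\lambda^{3/2}/\Lambda)^k\le e^{Cn\lambda^{3/2}/\Lambda},\]
so $\|U_+\|_2\lesssim n/\Lambda$. For the optimal segmentation,
\[
U\ge G_n+(\beta-\lambda+1)k+\frac{w^2}{4\lambda}|B|,\qquad G_n+\frac{\beta n}{l'}\ge-\beta,\qquad k\ge\frac{n-|B|}{l'}.
\]
Since $\beta/(\beta-\lambda+1)\le\lambda$, the first two inequalities give $k\le U_++\lambda(n/l'+1)$. Since $\beta/l'\le\lambda^{-2}$, the first and third give
\[U+\lambda k\ge(G_n+\beta n/l')+\frac{w^2}{8\lambda}|B|.\]
With the second inequality, this bounds the other two terms.
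\end{proof}

Next we show that a small increase of the length limit has little effect.

\begin{lemma}\label{le:stretch}
For $s=\lceil\Lambda^{1/2}\rceil$, we have $0\le g(w,l+s)-g(w,l)\lesssim\Lambda^{-7/6}$.
\end{lemma}

\begin{proof}
Assume $l<\infty$, and let $n$ be a multiple of $l+s$. Delete $s$ consecutive positions in each period of length $l+s$, with an independent uniform phase. Each position is deleted with probability $p=s/(l+s)$, and what remains is a Gaussian sample of size $(1-p)n$. The optimal segmentation with limit $l+s$ induces one with limit $l$ and at most $k$ segments.

Average over the phase. Each $\xi(J_i)$ is multiplied by $1-p$. The function $(S,m)\mapsto S^2/(2m)$ is convex and homogeneous of degree one, so each $q(I_i)$ is replaced by at least $(1-p)q(I_i)$. Therefore
\[\E G_{(1-p)n}(w,l)\ge(1-p)\E G_n(w,l+s)-p\beta\E k.\]
Letting $n\to\infty$ and using Lemma \ref{le:count}, the difference of rates is $\lesssim s\beta/(l\Lambda)\le2\Lambda^{-7/6}$.
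\end{proof}

The leading term in the next lemma is classical \citep{Iglehart,KD}. We give a proof because we need a uniform polynomial error.

\begin{lemma}\label{le:tail}
Let $M=\max_{J\subset[1,h]}\xi(J)$, the empty interval included. Uniformly in $w\in K$ and $\frac32\log h\le y\le h^{1/4}$,
\[P(M>y)=h\kappa(w)e^{-y}\{1+O(h^{-c})\}.\]
\end{lemma}

\begin{proof}
Put $\mu=w^2/2$, $S_t=\xi([1,t])$, $W=\sup_{t\ge0}S_t$ and $\psi(y)=P(W>y)\le e^{-y}$. We use two standard facts \citep[Chapter VIII]{Siegmund}: $e^y\psi(y)\to\nu(w)$ as $y\to\infty$, and
\[p_0:=P(S_t<0\text{ for all }t\ge1)=\exp\Big\{-\sum_jj^{-1}\Phi(-\tfrac12w\sqrt j)\Big\}.\]
Thus $p_0^2=\mu\nu$ and $\kappa=\nu p_0^2$.

\emph{Remainder for $\psi$.} Let $X$ be distributed as $W$ plus an independent increment, and be independent of the walk. Then $X_+$ has the law of $W$. Telescoping the probabilities $P(S_j+X_+>y)$ over $j\ge0$ gives, for $y>0$,
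\[
\psi(y)=\sum_{j\ge1}P(y<S_j\le y+X_-)=\E\int_y^{y+X_-}\Gamma(z)\,dz.
\]
Here $\Gamma=\sum_{j\ge1}\varphi_j$, and $\varphi_t$ is the $\mathcal N(-\mu t,w^2t)$ density. For $z>0$, the function $t\mapsto\varphi_t(z)1\{t>0\}$ is a Schwartz function, and Poisson summation gives
\[
\Gamma(z)=\sum_{j\in\mathbb Z}\zeta_j^{-1}e^{-z(\mu+\zeta_j)/w^2},\qquad\zeta_j=(\mu^2+4\pi\mathrm ijw^2)^{1/2}.
\]
The term $j=0$ is $e^{-z}/\mu$, and $\operatorname{Re}\zeta_j\ge\mu+c|j|^{1/2}$. Hence $\psi(y)=\nu e^{-y}\{1+O(e^{-cy})\}$ for $y\ge1$, the constant being identified by the first fact above.

\emph{One excursion.} Let $\tau$ be the first time with $S_\tau<0$, and let $p(y)=P(\max_{t\le\tau}S_t>y)$. Tilting by $e^{S_t}$ turns the walk into its negative, so $\E e^{S_\tau}=1-p_0$. By the Markov property at $\tau$,
\[p(y)=\psi(y)-\E\psi(y-S_\tau)+O(e^{-2y})=\nu p_0e^{-y}\{1+O(e^{-cy})\}.\]

\emph{Counting excursions.} Let $Y$ count the times $t\in[0,h)$ at which $S_t$ is a running minimum and the walk then exceeds $S_t+y$ by time $h$, before falling below $S_t$. Then $M>y$ exactly when $Y\ge1$. By time reversal, $S_t$ is a running minimum with probability $p_0+O(e^{-ct})$. A rise taking more than $\sqrt h$ steps has probability $O(e^{-c\sqrt h})$, which is negligible as $y\le h^{1/4}$. So $\E Y=hp_0p(y)\{1+O(h^{-1/2})\}$. The Markov property gives $\E Y(Y-1)\le(he^{-y})^2$. Since $he^{-y}\le h^{-1/2}$, Bonferroni's inequality completes the proof.
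\end{proof}

\subsection{Structure of the optimal segmentation}\label{app:structure}

Fix the scales
\[
h=\lceil\Lambda^{1/20}\rceil,\quad H=\Lambda^{1/5},\quad s=\lceil\Lambda^{1/2}\rceil,\quad n=\lceil\beta\Lambda^{11/10}\rceil,\quad u=\tfrac25\lambda,
\]
and extend the noise to all integer times. Let $\mathcal E$ be the event that the following hold.
\begin{enumerate}
\item[(E1)] $|Z_I|\le\lambda$ for every interval $I\subset[-n,2n]$.
\item[(E2)] Every interval of length $\lfloor s/2\rfloor$ in $[1,n]$ contains an interval $J$ with $\xi(J)\ge u+1$.
\item[(E3)] For all consecutive intervals $I_-,J_-,I,J_+,I_+$ in $[1,n]$, with $|I|\le H$ and $J_\pm$ possibly empty,
\[q(I_-)+\xi(J_-)+q(I)+\xi(J_+)+q(I_+)\le\beta+u.\]
\end{enumerate}
Condition (E1) implies
\begin{equation}\label{eq:crude}
0\le q(I)\le\lambda^2/2,\qquad-\lambda^2-w^2|J|\le\xi(J)\le\lambda^2-w^2|J|/4.
\end{equation}

\begin{lemma}\label{le:event}
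$P(\mathcal E^c)\lesssim\Lambda^{-1/10}$.
\end{lemma}

\begin{proof}
Condition (E1) fails with probability at most $Cn^2e^{-\lambda^2/2}$. By Lemma \ref{le:tail} on disjoint stretches of length $h$, (E2) fails with probability at most $n\exp(-c\Lambda^{1/10})$.

For (E3), put $\vartheta=1-1/\beta$. Cover the lengths $1,\dots,n$ by $O(\beta\log n)$ ranges $[m_0,m_1]$ with $m_1/m_0\le1+1/(2\beta)$. By L\'evy's maximal inequality, each range contributes at most $2(1-\vartheta m_1/m_0)^{-1/2}\le2\sqrt{2\beta}$ to $\E\max_{m\le n}e^{\vartheta q([1,m])}$. This expectation is therefore at most $\beta^C$, which deals with the outer endpoints of $I_\pm$. Also $\E e^{\vartheta q(I)}=\sqrt\beta$, and the sum of $\E e^{\vartheta\xi(J)}$ over lengths is at most $C\beta$. There are at most $nH$ choices of $I$. By independence and Markov's inequality, (E3) fails with probability at most
\[nH\beta^Ce^{-\vartheta(\beta+u)}\le\beta^{C'}e^{-\beta}\Lambda^{9/10}\le\lambda^{C'}\Lambda^{-1/10}.\]
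The last step uses $\beta\ge\lambda\ge C'$.
\end{proof}

Call a segment \emph{short} if its length is at most $H$, and a run \emph{long} if its length exceeds $\lambda^3$. In the segmentation attaining $G_n(w,l)$, let $k_0$ be the number of short segments and $b_0$ the total length of the long runs.

\begin{lemma}\label{le:structure}
$\E[k_0+b_0;\mathcal E]\lesssim n\Lambda^{-11/10}$, and $P(k\ge\lambda^{-C}n/\Lambda)\ge1/2$.
\end{lemma}

\begin{proof}
Let $D=G_n(w,l+s)-G_n(w,l)\ge0$. By \eqref{eq:add} and Lemma \ref{le:stretch}, $\E D\lesssim n\Lambda^{-11/10}$. We bound $b_0$ and $k_0$ by $D$ on $\mathcal E$.

Any part of a run of length at most $l$ has $\xi\ge-\beta$, since it could be made a segment. By \eqref{eq:crude}, every run has length at most $C\Lambda^{1/3}$. Absorb each long run $J$ into an adjacent segment. This respects the limit $l+s$, and gains at least $w^2|J|/4-3\lambda^2/2\ge c|J|$ for each such run. Hence $b_0\le CD$.

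Let $I$ be a short segment other than the first and last, with neighbouring runs $J_\pm$ and segments $I_\pm$. If the union of these five intervals had length at most $l$, making it one segment would gain at least $2\beta-(\beta+u)>0$ by (E3), contradicting optimality. So one of $I_\pm$, say $I_-$, is longer than $l/3>s$. By (E2), its last $\lfloor s/2\rfloor$ points contain an interval $J$ with $\xi(J)\ge u+1$. Refit the union as two segments separated by the run $J$. Their lengths are at most $l+s/2+H+C\Lambda^{1/3}\le l+s$, and the gain increases by at least
\[\beta+(u+1)-(\beta+u)=1.\]
These changes involve disjoint intervals for segments whose indices agree modulo $3$. Hence $k_0\le3D+2$, and the first claim follows.

On $\mathcal E$ we have $n\le(2k+1)l$, which gives the second claim if $l\le\lambda^2\Lambda$. Otherwise $\Lambda=e^\beta$ and $l>\beta^2\Lambda$. Take $\lfloor n/h\rfloor$ disjoint stretches of length $h$, and let $Y$ count those containing an interval with $\xi>\beta+1$. By Lemma \ref{le:tail}, $Y$ is binomial with mean at least $cn/\Lambda$. Using these intervals as runs gives $G_n\ge Y-\beta(1+n/l)$, which is at least $c'n/\Lambda$ with probability at least $3/4$. On $\mathcal E$, \eqref{eq:crude} gives $G_n\le(2k+1)\lambda^2$, and the claim follows.
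\end{proof}

\subsection{Comparing two levels}

\begin{prop}\label{prop:compare}
There are $c_1,C>0$ such that, if $w,w'\in K$ and $\delta=\log\kappa(w')-\log\kappa(w)\in[0,1]$, then
\[f(w)-f(w')\ge\Lambda^{-1}\big(\delta\lambda^{-C}-\Lambda^{-c_1}\big).\]
\end{prop}

\begin{proof}
We construct a second noise sequence $x'$ and transfer the optimal segmentation of $(x,w)$ to $(x',w')$. Primes refer to the second pair.

\emph{The coupling.} Divide time into cells of length $h$, with a uniform phase independent of $x$. In a cell, let $M$ be the largest value of $\xi$ over subintervals. Let $\tilde M$ be the same maximum computed after subtracting the cell mean from the data. Then $\tilde M$ is independent of the cell mean. If $|Z_I|\le\lambda$ throughout the cell, both maxima are attained on intervals of length at most $C\lambda^2$, and the cell mean has modulus at most $\lambda/\sqrt h$. In that case
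\begin{equation}\label{eq:centre}
|M-\tilde M|\le C\lambda^3/\sqrt h.
\end{equation}
The exceptional probability is at most $2h^2e^{-\lambda^2/2}$. Lemma \ref{le:tail} therefore gives
\begin{equation}\label{eq:ctail}
P(\tilde M>y)=h\kappa(w)e^{-y}\{1+O(\Lambda^{-c})\},\qquad1.6\log h\le y\le30\lambda,
\end{equation}
and likewise at level $w'$.

Independently in each cell, couple $\tilde M'$ to $\tilde M$ by quantiles, draw the centred vector of $x'$ from its conditional law given $\tilde M'$, and give $x'$ the same cell mean as $x$. Then $x'$ is standard Gaussian noise with the same cell sums as $x$. By \eqref{eq:ctail},
\begin{equation}\label{eq:shift}
\tilde M'\ge\tilde M+\delta-\Lambda^{-c}\qquad\text{whenever }1.7\log h\le\tilde M\le20\lambda.
\end{equation}
Let $\mathcal E'$ be the event that $\mathcal E$ holds, that $x'$ satisfies (E1), that all cells meeting $[1,n]$ have $\tilde M\le20\lambda$, and that any $h$ consecutive such cells include one with $\tilde M\ge1.7\log h$. The last condition fails with probability at most $n\exp(-ch^{0.3})$. By \eqref{eq:ctail} and Lemma \ref{le:event}, $P(\mathcal E'^c)\lesssim\Lambda^{-1/10}$.

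\emph{The transfer.} Work on $\mathcal E'$, with the segmentation attaining $G_n(w,l)$. Call a run \emph{regular} if it is not long, lies in one cell, and lies between two segments that are not short. An empty run is assigned to the cell of the next point. For a regular run $J$, consider its cell and the next $h-1$ cells, and select the one with the largest $\tilde M$. Replace $J$ by the interval $J'$ maximising $\xi'$ in the selected cell. By \eqref{eq:centre} and \eqref{eq:shift},
\[\xi'(J')\ge\xi(J)+\delta-\Lambda^{-c}.\]
Leave the other runs in place. Endpoints move by at most $h^2$, which is much smaller than $H$ and $s$. We thus obtain a segmentation with $k$ segments and limit $l+s$.

Consider a segment that is not short. Its length changes by at most $2h^2$. Its sum changes by at most $2\lambda h$ through the moved endpoints, and by at most $4\lambda\sqrt h$ through the change of data, because whole cells have equal sums. So its value of $q$ changes by at most $C\lambda^2h/\sqrt H\lesssim\Lambda^{-1/20}$.

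By \eqref{eq:crude}, a short segment loses at most $\lambda^2/2$, and an irregular run $J$ loses at most $2\lambda^2+C|J|$. Apart from the long runs, there are at most $2+2k_0+k_1$ irregular runs, where $k_1$ counts the runs that are not long and cross a cell boundary. The phase is independent of $x$, so $\E k_1\le\lambda^3\E(k+1)/h\lesssim n\Lambda^{-21/20}$. Altogether, on $\mathcal E'$,
\[
G_n'(w',l+s)-G_n(w,l)\ge(\delta-\Lambda^{-c})k-\lambda^C(1+k_0+k_1+b_0).
\]

\emph{Expectations.} The left side is always at least $-\beta-|G_n(w,l)+\beta n/l|$. By Lemma \ref{le:count} and the Cauchy--Schwarz inequality, the expected loss off $\mathcal E'$ is $\lesssim n\Lambda^{-21/20}$. Lemmas \ref{le:count} and \ref{le:structure} now give
\[\E G_n'(w',l+s)-\E G_n(w,l)\ge\frac n\Lambda(\delta\lambda^{-C}-\Lambda^{-c}).\]
Apply \eqref{eq:add}, noting that $\beta/n\le\Lambda^{-11/10}$, and then Lemma \ref{le:stretch} at $w'$.
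\end{proof}

\subsection{Completion of the proof}\label{app:end}

Differentiating \eqref{eq:nu} gives $(\log\kappa)'(w)=\frac2w\{\chi(w)-1\}$, where, with $z=w^2/8$,
\[
\chi(w)=\frac w{\sqrt{2\pi}}\sum_{j\ge1}j^{-1/2}e^{-jz}=\frac2\pi\int_0^\infty\frac z{e^{z(1+y)}-1}\,\frac{dy}{\sqrt y}.
\]
The second form follows from $j^{-1/2}=\sqrt{z/\pi}\int_0^\infty y^{-1/2}e^{-jzy}\,dy$. The integrand has a negative derivative in $z$, so $\chi'<0$, and $\chi$ decreases from $2$ to $0$. Thus \eqref{eq:wstar} has a unique root $w^*$, which maximises $\kappa$, and $|(\log\kappa)'(w)|\ge c|w-w^*|$ on $K$.

Put $\gamma=c_1/4$. Let $w\in[\eps,1/\eps]$ with $|w-w^*|\ge\Lambda^{-\gamma}$, and let $v$ be the point at distance $\Lambda^{-2\gamma}$ from $w$ on the side away from $w^*$. Then $\log\kappa(w)-\log\kappa(v)\in[c\Lambda^{-3\gamma},1]$. By \eqref{eq:semi}, Proposition \ref{prop:compare} and the bound on $\rho$ in Lemma \ref{le:count},
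\[
(v-w)f'(w)\ge f(v)-f(w)-\tfrac12\rho(w)\Lambda^{-4\gamma}\ge\Lambda^{-1}\big(\lambda^{-C}\Lambda^{-3\gamma}-\lambda^C\Lambda^{-4\gamma}\big)>0.
\]
This proves Theorem \ref{thm:phantom}. \qed

\begin{proof}[Proof of Corollary \ref{cor:finite}]
We may take $\eps$ small. Let $n$ again be the sample size, and put $n_0=\lceil\beta\Lambda^{11/10}\rceil\le\Lambda^{3/2}$. Split the sample into stretches with lengths in $[n_0,2n_0]$. The sum of their independent gains is within $\beta n/n_0$ of $G_n$, and by \eqref{eq:add} its mean is within $\beta n/n_0$ of $ng$. By Lemma \ref{le:count}, its standard deviation is $\lesssim(n/\Lambda)\sqrt{n_0/n}\le n\Lambda^{-5/4}$. Hence $G_n=ng+O_P(n\Lambda^{-11/10})$ at each fixed level. Proposition \ref{prop:compare} then gives $F_n(w^*)<F_n(w^*\pm\eps)$ with probability tending to one. The claim follows by continuity and symmetry.
\end{proof}

\section{Proofs of Proposition \ref{prop:good} and Theorem \ref{thm:nuis} (Nuisance change)}\label{app:nuis}

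\begin{proof}[Proof of Proposition \ref{prop:good}]
We may assume that $\beta$ is large. Put $\eta=e^{-\beta/100}\le1/l$ and $T=\lceil e^{\beta/10}\rceil$, and let $\bar x_t$ be the mean of $x_0,\dots,x_t$. The algorithm can choose a segment $I$ only if
\begin{equation}\label{eq:choose}
q(I)+\sum_{t\in I}\big(-w_{t-1}x_t+\tfrac12w_{t-1}^2\big)\ge\beta.
\end{equation}

\emph{Up to time $T$.} Until the first such choice we have $w_t=\bar x_t$. For $I\subset[1,T]$, the left side of \eqref{eq:choose} is then at most $q(I)+Y_I+V$, where
\[Y_I=\sum_{t\in I}\big(-\bar x_{t-1}x_t-\tfrac12\bar x_{t-1}^2\big),\qquad V=\sum_{t<T}\bar x_t^2.\]
Since $\E e^{Y_I}=1$, all $q(I)$ and $Y_I$ with $|I|\le l$ are below $\beta/4$, except with probability $3Tle^{-\beta/4}$. The quadratic form $V$ has trace at most $1+\log T$, and its eigenvalues are at most $4$ by Hardy's inequality. So $\E e^{V/16}\le(eT)^{1/8}$ and $P(V\ge\beta/4)\le Ce^{-\beta/320}$. Outside these events, no segment is chosen up to time $T$. By Doob's inequality for reverse martingales, we may also assume that $|\bar x_t|\le\eta/4$ for all $t\ge T-l$, at a cost in probability of $C/(T\eta^2)$.

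\emph{After time $T$.} Extend the noise to all integer times. Mark a time if it lies within distance $l$ of an interval of length at most $l$ with $q\ge\beta/2$. The sequence $X_t=(1+|x_t|)1\{t\text{ is marked}\}$ is stationary, and $\E X_t\le Cle^{-\beta/4}$ by the Cauchy--Schwarz inequality. By the maximal ergodic inequality, $\sum_{i=0}^tX_i\le\eta(t+1)/4$ for all $t$, except with probability $Cle^{-\beta/4}/\eta$.

Suppose $t>T$ and $|w_i|\le\eta$ for $T-l\le i<t$. By \eqref{eq:choose}, every segment $I$ chosen by time $t$ satisfies $q(I)+\max_{i\in I}|x_i|+1\ge\beta$. So either $I$ or one of its points has $q\ge\beta/2$, and all points of $I$ are marked. Thus $B(t)$ contains every unmarked time in $[0,t]$, and
\[|w_t|\le\frac{\eta/4+\eta/4}{1-\eta/4}\le\eta.\]
The result follows by induction, since each excluded event has probability at most $Ce^{-c\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuis}]
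Assume $a>0$, and write $x_t=y_t+a1\{t\le m\}$ with $y$ pure noise. Up to time $m$ the algorithm makes the same decisions on $x$ and $y$, and its estimates differ by $a$. Let $W$ be the limit of the estimates on $y$, which is a critical point of $f$.

Let $\tau^-$ be the last cut before $m$, or $0$ if there is none. Let $\tau^+$ be the first $t>m$ with $x_t$ low and $x_{t+1}$ high. From $\tau^+$ on, the algorithm follows the Markov chain of Appendix \ref{app:conv}, so $w_t$ converges to a critical point. As $m\to\infty$, the difference $\tau^+-\tau^-$ is bounded in probability. By Theorem \ref{thm:conv} and \eqref{eq:step},
\[|B(\tau^+)|\to\infty\quad\text{and}\quad w_{\tau^+}\to a+W\quad\text{in probability.}\]
Decrease $\eps$ so that $\eps<1/3$ and $2\eps<a<1/\eps-2\eps$. Take $\beta$ large enough that Theorem \ref{thm:phantom} applies and that $\Lambda^{-\gamma}$ and $e^{-\beta/100}$ are below $\eps$.

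For part 1, require also that $2\eps<|a-w^*|$. Every critical point is within $\eps$ of $0$ or $\pm w^*$, or has modulus above $1/\eps$. Hence $|a+W|>\eps$. Lemma \ref{le:barrier} at $\pm\eps$ gives $P(|w_\infty|>\eps)\to1$, and a critical point of modulus above $\eps$ has modulus above $w^*-\eps$.

For part 2, Proposition \ref{prop:good} gives $a+W\in(\eps,1/\eps)$ with probability at least $1-Ce^{-c\beta}$. By Lemma \ref{le:barrier} at $\eps$ and $1/\eps$, the probability that this holds while $w_\infty\notin(\eps,1/\eps)$ tends to zero. Every critical point in this interval is within $\eps$ of $w^*$.
\end{proof}

\end{document}
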